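\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem*{approach}{Approach}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\MI}{\operatorname{MI}}

\title{Unstable eigenvalues bound path explosion in linear plants\\
with finite-action neural network controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
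\maketitle

\begin{abstract}
When a neural network controller chooses among finitely many actions,
a verifier that enumerates paths must examine every action sequence
the closed loop can produce. We show that, for discrete-time linear
plants, the growth rate of this set is bounded by the plant alone. Let
$\chi(A)$ be the sum of $\log|\lambda|$ over the unstable eigenvalues
of the plant matrix $A$. There are at most $e^{\chi(A)T+o(T)}$
feasible sequences of length $T$ for every deterministic finite-action
controller definable in an o-minimal structure. This class contains
feedforward sigmoid, tanh and ReLU classifiers of any depth. The bound
counts all initial states and all weights of a fixed architecture
together, and it is uniform in the reference and disturbance signals.
Combined with the data-rate theorem, it shows that every such
controller that confines an open set of initial states to a bounded
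region has growth rate exactly $\chi(A)$. The proof also gives
subexponential bounds for Dubins vehicles, for rigid bodies with
commanded angular velocity, and for piecewise isometries with
definable pieces. For the Verisig quadrotor benchmark, the count is
polynomial. The $o(T)$ term depends on the plant and the architecture
and is not explicit. The bound can fail if the plant has a
control-dependent quadratic term or the controller's scores are merely
smooth.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many deep neural networks (DNNs) used in control are classifiers. They
read the state and return one of $m$ actions, such as a collision
avoidance advisory~\cite{julian,bak} or a bang-bang input. Ivanov et
al.~\cite{verisig} introduced Verisig to verify closed loops
containing sigmoid and tanh networks, and applied it to a quadrotor
with such a controller. They attributed the difficulty of that case
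study to the discrete outputs. Every possible sequence of actions, or
\emph{path}, had to be checked, and they observed that the number of
paths could be exponential in the horizon $T$.

Much of the theory of DNN verification concerns a single query. Such
queries are NP-complete for ReLU networks~\cite{katz}, and for a
certain family of piecewise-smooth activations their decidability is
equivalent to Tarski's exponential function problem~\cite{isac}. These
results do not say how many queries a closed loop generates. The
obvious bound is $m^T$, and stability alone does not improve on
exponential growth, since even a piecewise affine contraction can have
exponentially many paths~\cite{kr-example}.

Control theory supplies a lower bound. For a linear plant whose matrix
$A$ has eigenvalues $\lambda_1,\dots,\lambda_n$, let
\[
\chi(A)=\sum_{i=1}^n\log\max\{1,|\lambda_i|\}.
\]
By the data-rate theorem, a controller that confines an open set of
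initial states to a bounded region must use at least a constant times
$e^{\chi(A)T}$ action sequences~\cite{tatikonda,nair,colonius}.
Specially designed coding schemes approach this rate, but that gives no
upper bound for a controller obtained by training. Upper bounds are
available when the decision regions are fixed
polyhedra~\cite{buzzi97,kr-mult}. However, the decision boundaries of a
sigmoid network are curved, and those of a ReLU network become curved
once its weights are treated as unknowns.

We prove that the data-rate exponent is also an upper bound. For every
discrete-time linear plant and every deterministic finite-action
controller definable in an o-minimal structure,
\[
\#\{\text{paths of length }T\}\le e^{\chi(A)T+o(T)}.
\]
The left side may include all initial states and all weights of a
fixed architecture. Trajectories need not be bounded, no genericity is
assumed, and the estimate is uniform in the exogenous signal. It
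follows that \emph{every} controller in this class that confines an
open set to a bounded region attains the data-rate limit. Its depth,
width and weights affect only the $o(T)$ term, for which we obtain no
explicit estimate. The theorem extends to plants with an attitude
that the actions rotate, provided the attitude does not drive unstable
modes.

The main obstacle is that a classifier might perform a binary search
on the initial state or on its own weights, splitting ever smaller sets
in half. Such a search needs no visible expansion, so a volume argument
cannot exclude it. We show that it cannot persist in a stationary
process. The proof combines an entropy argument with the cuttings used
in incidence geometry.

Our contributions are thus: 1) a predictability result for definable
classifiers along stationary processes; 2) the bound above, the
resulting exact growth rate, and a polynomial bound that covers chains
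of integrators; 3) consequences for exact verification, synthesis and
sample complexity.

Section~\ref{sec:problem} defines the model.
Section~\ref{sec:predict} proves the predictability result, and
Section~\ref{sec:count} uses it to count paths. Applications follow in
Section~\ref{sec:apps}. Section~\ref{sec:comparison} compares the bound
with earlier ones and gives counterexamples outside its hypotheses, and
Section~\ref{sec:conclusion} lists open questions.

\section{Problem Formulation}
\label{sec:problem}

We describe the plant, then the controller, and then the quantities to
be bounded. Throughout, $U=\{1,\dots,m\}$ is the set of actions,
$U^*$ is the set of finite words over $U$, and logarithms are natural.

\subsection{Plant Model}

\begin{definition}[Plant]
\label{def:plant}
A plant has state $(x,R)\in\R^n\times O(q)$, where $O(q)$ is the group
of orthogonal $q\times q$ matrices, and dynamics
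\begin{equation}
\label{eq:plant}
x_{k+1}=Ax_k+b_{u_k}(R_k)+d_k,\qquad R_{k+1}=R_kQ_{u_k}.
\end{equation}
Here $Q_u\in O(q)$, each $b_u:\R^{q\times q}\to\R^n$ is a polynomial
map, and $d_k\in\R^n$ is an exogenous input. Choose coordinates
$x=(x^+,x^-)\in\R^{n_+}\times\R^{n_-}$ in which
$A=\operatorname{diag}(A_+,A_-)$, where the eigenvalues of $A_+$ have
modulus greater than $1$ and those of $A_-$ have modulus at most $1$.
Write $b_u=(b_u^+,b_u^-)$. We require each $b_u^+$ to be constant.
\end{definition}

In these coordinates $\chi(A)=\log|\det A_+|$, with $\chi(A)=0$ if
$n_+=0$. The last requirement is automatic in two cases:
\begin{itemize}
\item \emph{linear plants} $x_{k+1}=Ax_k+b_{u_k}+d_k$, with arbitrary
$A$, where the attitude $R$ plays no role;
\item plants with $\chi(A)=0$, such as the vehicles in
Section~\ref{sec:vehicles}.
\end{itemize}

\subsection{DNN Controller Model}

An expansion of the real field is \emph{o-minimal} if every subset of
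$\R$ defined by a first-order formula is a finite union of points and
intervals~\cite{vdd}. We fix such a structure and call a set or
function \emph{definable} if it is defined there, with real parameters
allowed. Definable sets are Borel. The main example is the real field
with exponentiation~\cite{wilkie}.

\begin{definition}[Controller]
\label{def:controller}
A controller is a definable function $h$ with values in $U$, which
selects
\begin{equation}
\label{eq:controller}
u_k=h(x_k,R_k,\theta,r_k).
\end{equation}
The real vector $\theta$ is constant along an execution, and the real
vector $r_k$ is exogenous.
\end{definition}

For instance, $h$ may return the index of the largest output of a
feedforward network with sigmoid, tanh, ReLU or softmax layers, with
ties going to the lowest index. Then $\theta$ is the vector of all
weights and biases. Rounding a real-valued output to finitely many
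actuator levels also gives a controller. The vector $r_k$ can hold a
reference, a realization of sensor noise, or weights that change at
every step. The controller may also read its previous action, since
that can be stored in an extra coordinate of $x$ with eigenvalue $0$.

\subsection{Problem Statement}

A \emph{signal} is an arbitrary sequence $\rho=(d_k,r_k)_{k\ge0}$.
Given $\rho$, each triple $(x_0,R_0,\theta)$ generates one \emph{path}
$u_0\cdots u_{T-1}$ of each length $T$.

\begin{problem}
\label{prob:one}
Given $\rho$, $\theta$ and a set $X_0$ of initial states, find the
exponential growth rate of the number of paths generated from $X_0$.
\end{problem}

\begin{problem}
\label{prob:all}
Let $\Lambda(\rho)\subseteq U^*$ be the set of paths generated by all
triples $(x_0,R_0,\theta)$. Bound
\[
N(T)=\max_\rho|\Lambda(\rho)\cap U^T|.
\]
\end{problem}

Every path has an extension, so $N$ is nondecreasing. Also, a subword
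starting at position $j$ of a path in $\Lambda(\rho)$ belongs to
$\Lambda(\rho^{[j]})$, where $\rho^{[j]}=(d_{j+k},r_{j+k})_{k\ge0}$.

\begin{approach}
We attach a bounded companion trajectory to every path and pass to a
stationary limit of uniformly random paths. In the limit, the
companion's history and the exogenous data determine the next action.
Entropy can then come only from the expansion of the companion
dynamics. This bounds $N(T)$, and a volume argument gives the matching
lower bound in Problem~\ref{prob:one} when trajectories are bounded.
\end{approach}

\section{On the Predictability of Definable Classifiers}
\label{sec:predict}

This section does not involve the plant. We first recall how to cut a
parameter space into cells on which a classifier is nearly constant,
and then use these cells to predict its output.

For a finite-valued random variable $X$, we write $H(X\mid\cF)$ for its
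conditional Shannon entropy. The conditional mutual information
$\MI(X;Y\mid\cF)=H(X\mid\cF)-H(X\mid\cF,Y)$ is symmetric in $X$ and
$Y$. By the martingale convergence theorems, $H(X\mid\cdot)$ is
continuous along increasing and along decreasing sequences of
$\sigma$-algebras.

\subsection{Cuttings for definable families}

Let $F(z,y)$ be a definable function on $\R^a\times\R^b$ with finitely
many values. We say that $z$ \emph{crosses} a set $Y\subseteq\R^b$ if
$F(z,\cdot)$ is not constant on $Y$. We use two known properties.

\begin{fact}[\cite{laskowski}; {\cite[Chapter 5]{vdd}}]
\label{fact:vc}
Every definable family of sets has finite VC dimension. Consequently,
there are constants $C,v$ such that, for all $L\ge1$ and
$z_1,\dots,z_L$, the vector $(F(z_1,y),\dots,F(z_L,y))$ takes at most
$CL^v$ values as $y$ varies.
\end{fact}

\begin{fact}[\cite{simon}; {\cite[Theorem 21]{chernikov-simon}}]
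\label{fact:cells}
There are an integer $s$ and a definable family of cells
$Y_c\subseteq\R^b$, indexed by $c\in(\R^a)^s$, with the following
property. For every finite set $\mathcal Z\subseteq\R^a$ with at least
two elements and every $y\in\R^b$, some $c\in\mathcal Z^s$ is such that
$y\in Y_c$ and no point of $\mathcal Z$ crosses $Y_c$.
\end{fact}

Fact~\ref{fact:cells} expresses the distality of o-minimal structures.
It is usually stated for two-valued $F$; the general case follows by
intersecting one cell for each value. The next lemma is a conditional
form of the standard cutting lemma (see~\cite{cgs}).

\begin{lemma}
\label{lem:cutting}
For every $\eta>0$ there is an integer $M$ with the following property.
Given a random vector $Z\in\R^a$ and a $\sigma$-algebra $\cG$, there
are $\cG$-measurable $c^1,\dots,c^M$ such that, almost surely, the
cells $Y_{c^i}$ cover $\R^b$ and
\[
\Pr(Z\text{ crosses }Y_{c^i}\mid\cG)\le\eta\qquad(1\le i\le M).
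\]
\end{lemma}

\begin{proof}
The sets $\mathrm{Cr}_c=\{z:z\text{ crosses }Y_c\}$ form a definable
family, so they have finite VC dimension. Let $\mu$ be a Borel
probability measure on $\R^a$. The $\varepsilon$-net
theorem~\cite{behw} gives a set $\mathcal Z$, of size bounded
independently of $\mu$, that meets every $\mathrm{Cr}_c$ with
$\mu(\mathrm{Cr}_c)>\eta$. We may assume $|\mathcal Z|\ge2$. List the
tuples $c\in\mathcal Z^s$ whose cells are crossed by no point of
$\mathcal Z$. Each has $\mu(\mathrm{Cr}_c)\le\eta$, and their cells
cover $\R^b$ by Fact~\ref{fact:cells}. Repeating entries makes the
length $M$ of the list independent of $\mu$.

The pairs $(\mu,(c^1,\dots,c^M))$ with these two properties form a
Borel set, because covering is a definable condition and
$(\mu,c)\mapsto\mu(\mathrm{Cr}_c)$ is Borel. The Jankov--von Neumann
theorem~\cite[Theorem 18.1]{kechris} gives a universally measurable
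choice of the list as a function of $\mu$. Apply this choice to the
conditional law of $Z$ given $\cG$, and modify the result on a null set
to make it $\cG$-measurable.
\end{proof}

\subsection{Classifiers along stationary processes}

Let $\tau$ be an invertible measure-preserving map of a probability
space. For a random variable $X$, write $X_k=X\circ\tau^k$. Let $\cF_0$
be a $\sigma$-algebra such that $\cF_k=\tau^{-k}\cF_0$ increases with
$k\in\Z$. The \emph{remote past} $\cG=\bigcap_k\cF_k$ is
$\tau$-invariant.

In the following statement, $Z_k$ is the observed input at time $k$ and
$W_k$ is the label revealed next. The labels are explained by a hidden
vector $D$, which may depend on the entire future.

\begin{proposition}
\label{prop:predict}
Let $F$ be a definable function with values in $U$. Let $Z$ be an
$\cF_0$-measurable random vector and $W$ an $\cF_1$-measurable random
element of $U$. Suppose that, for every $L$, there are
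$\cG$-measurable random vectors $\alpha^0,\dots,\alpha^{L-1}$ and a
random vector $D$ such that almost surely
\[
W_k=F(Z_k,\alpha^k,D)\qquad(0\le k<L).
\]
Then $H(W\mid\cF_0)=0$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ and apply Lemma~\ref{lem:cutting} to $Z$ and $\cG$, with
the last two arguments of $F$ in the role of $y$. Let $V\in\{0,1\}^M$
record which of the cells $Y_{c^i}$ are crossed by $Z$. Then $V$ is
$\cF_0$-measurable. Since $\cF_{-g}$ decreases to $\cG$, there is
$g\ge1$ with
\begin{equation}
\label{eq:mixing}
H(V\mid\cG)-H(V\mid\cF_{-g})\le\eta^2.
\end{equation}

Take $L=(g+1)t$, with $t$ large, and the corresponding $\alpha^k$ and
$D$. For $0\le k<L$, let $I^k$ be the least $i$ such that
$(\alpha^k,D)\in Y_{c^i_k}$, where $c^i_k=c^i\circ\tau^k$. Put
$I=(I^0,\dots,I^{L-1})$. Each $I^k$ is the value of one fixed definable
function at $D$ and the $\cG$-measurable tuple
$(\alpha^k,c_k^1,\dots,c_k^M)$. Hence Fact~\ref{fact:vc} gives
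\[
H(I\mid\cG)\le\log(CL^v),
\]
with $C$ and $v$ independent of $L$.

The numbers $H(I\mid\cF_j)$ are nonincreasing in $j$ and lie between
$0$ and $H(I\mid\cG)$. Divide $[0,L]$ into $t$ intervals of length
$g+1$. If $t$ is large enough, then on one of them, say $[k-g,k+1]$,
\[
H(I\mid\cF_{k-g})-H(I\mid\cF_{k+1})\le\frac{\log(CL^v)}{t}\le\eta^2.
\]
Both $V_k$ and $W_k$ are $\cF_{k+1}$-measurable, so
\begin{equation}
\label{eq:small-info}
\MI(V_k;I\mid\cF_{k-g})\le\eta^2,\qquad
\MI(W_k;I\mid\cF_k)\le\eta^2.
\end{equation}
By stationarity, \eqref{eq:mixing} and the first inequality
in~\eqref{eq:small-info},
\begin{equation}
\label{eq:independent}
\MI(V_k;I\mid\cG)\le H(V_k\mid\cG)-H(V_k\mid\cF_{k-g},I)\le2\eta^2.
\end{equation}

Let $\mathcal E$ be the event that coordinate $I^k$ of $V_k$ equals
$1$, that is, that $Z_k$ crosses the selected cell. If $V_k$ and $I$
were independent given $\cG$, then $\mathcal E$ would have probability
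at most $\eta$ by Lemma~\ref{lem:cutting}. Pinsker's and Jensen's
inequalities bound the expected total variation distance between their
conditional joint law and the product of its marginals by
$\sqrt{\MI(V_k;I\mid\cG)/2}$. By~\eqref{eq:independent}, this is at
most $\eta$. Thus $\Pr(\mathcal E)\le2\eta$.

The event $\mathcal E$ is determined by $\cF_k$ and $I$. Outside
$\mathcal E$, the label $W_k$ is the constant value of $F(Z_k,\cdot)$
on the selected cell, so it too is determined by $\cF_k$ and $I$.
Therefore $H(W_k\mid\cF_k,I)\le2\eta\log m$. With the second inequality
in~\eqref{eq:small-info}, this gives
\[
H(W\mid\cF_0)=H(W_k\mid\cF_k)\le\eta^2+2\eta\log m.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Counting Paths Using Stationary Limits}
\label{sec:count}

We now return to the closed loop. Section~\ref{sec:companion}
constructs the process that will play the role of $Z$ in
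Proposition~\ref{prop:predict}. Section~\ref{sec:main} proves the main
theorem, and Section~\ref{sec:poly} treats a case with polynomial
growth.

\subsection{Companion trajectories}
\label{sec:companion}

Let $\cS$ be the space of polynomial maps $\R^{q\times q}\to\R^{n_-}$
of degree at most the largest degree of the $b_u$. Listing coefficients
identifies $\cS$ with some $\R^\nu$. The \emph{companion system} has
state $\xi=(p,\bar R,S)\in\R^{n_+}\times O(q)\times\cS$ and dynamics
\begin{equation}
\label{eq:companion}
\begin{aligned}
p_{k+1}&=A_+p_k+b^+_{u_k},\\
\bar R_{k+1}&=\bar R_kQ_{u_k},\\
S_{k+1}(P)&=A_-S_k(P)+b^-_{u_k}(P\bar R_k)-e_k(P).
\end{aligned}
\end{equation}
The variable $P$ stands for an unknown attitude offset. The
\emph{corrections} $e_k\in\cS$ will keep $S_k$ bounded. For a linear
plant, $S_k$ and $e_k$ are simply vectors in $\R^{n_-}$. In the next
lemma, $C$ denotes constants that depend only on the plant.

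\begin{lemma}
\label{lem:companion}
The companion system has the following properties.
\begin{enumerate}
\item[(a)] Let $(x_k,R_k)$ solve~\eqref{eq:plant} and let $\xi_k$
solve~\eqref{eq:companion} with the same actions. Then there are
$P\in O(q)$ and $\delta\in\R^n$ such that
\begin{equation}
\label{eq:superposition}
R_k=P\bar R_k,\qquad x_k=(p_k,S_k(P))+\zeta_k(P)+A^k\delta,
\end{equation}
where $\zeta_0=0$ and $\zeta_{k+1}=A\zeta_k+d_k+(0,e_k)$.

\item[(b)] For every integer $\ell\ge1$, there are a compact set $K$ of
companion states and a set $E\subset\cS$ with $|E|\le C\ell^C$ such
that the following holds. Every word of any length $T$ has a companion
trajectory $\xi_0,\dots,\xi_T$ in $K$, with corrections in $E$ that
vanish unless $\ell$ divides $k+1$.

\item[(c)] Fix actions and corrections for $L\ge1$ steps, and a grid of
cubes of any side $\varepsilon>0$. The companion states in one cube are
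mapped after these steps into at most
$\kappa_L=CL^Ce^{\chi(A)L}$ cubes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $P=R_0\bar R_0^{-1}$ and $\delta=x_0-(p_0,S_0(P))$. The right
sides of~\eqref{eq:superposition} have the correct initial values.
They satisfy~\eqref{eq:plant}, because the corrections in $S_{k+1}$ and
$\zeta_{k+1}$ cancel.

(b) Put $p_T=0$ and solve for $p_k$ backwards. Since
$\sum_j\|A_+^{-j}\|<\infty$, we have $\|p_k\|\le C$. Let $\bar R_0$ be
the identity and $S_0=0$. When $\ell$ divides $k+1$, choose
$e_k\in\Z^\nu$ so that $S_{k+1}\in[0,1)^\nu$; otherwise put $e_k=0$.
The forcing terms $b_u^-(\,\cdot\,\bar R)$ are bounded in $\cS$, and
$\|A_-^j\|\le C(1+j)^n$. Thus $S_k$ and $e_k$ have norm at most
$C\ell^{n+1}$. Let $E$ be the set of integer points in the ball of that
radius.

(c) The $L$-step map acts separately on $p$ and on $(\bar R,S)$. On
$(\bar R,S)$ it has Lipschitz constant at most $CL^{n+1}$. Indeed,
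multiplication by $Q_u$ is an isometry,
$\bar R\mapsto b^-_u(\,\cdot\,\bar R)$ is Lipschitz on $O(q)$, and
$\|A_-^j\|\le C(1+j)^n$. These coordinates therefore contribute at most
$CL^C$ cubes.

On $p$ the map is affine with linear part $A_+^L$. The grid cubes
meeting the image of a cube lie in the sum of that image and
$[-\varepsilon,\varepsilon]^{n_+}$. Since $\|A_+^{-L}\|\le C$, this sum
lies in the image of a cube of side $C\varepsilon$. Comparing volumes
bounds their number by $C|\det A_+|^L$.
\end{proof}

\subsection{The growth rate}
\label{sec:main}

\begin{theorem}
\label{thm:main}
For every plant as in Definition~\ref{def:plant} and every controller
as in Definition~\ref{def:controller},
\[
\limsup_{T\to\infty}\frac1T\log N(T)\le\chi(A).
\]
\end{theorem}

\begin{proof}
Fix $\ell$, and give each word the companion trajectory from
Lemma~\ref{lem:companion}(b). Let $N_\ell(T)$ be the largest number of
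words of length $T$ that lie in one set $\Lambda(\rho)$ and share one
sequence of corrections. Then $N(T)\le|E|^{T/\ell}N_\ell(T)$. Since
$\ell^{-1}\log|E|\to0$ as $\ell\to\infty$, it suffices to prove the
theorem with $N_\ell$ in place of $N$.

\smallskip\noindent\emph{Step 1: a stationary limit.}
Let $T\to\infty$ along a sequence attaining the upper limit of
$T^{-1}\log N_\ell(T)$. For each $T$, choose a signal $\rho$,
corrections $(e_k)$ and a set of $N_\ell(T)$ words that attain the
maximum. Draw one of these words uniformly at random, and let $(\xi_k)$
be its companion trajectory. For $0\le k<T$, put
\[
\Lambda_k=\Lambda(\rho^{[k]}),\qquad B_k=(e_k,\Lambda_k),\qquad
\omega_k=(\xi_k,u_k,B_k).
\]
The sequence $(B_k)$ is not random. Regard $\Lambda_k$ as a point of
$\{0,1\}^{U^*}$, and extend $(\omega_k)$ by a fixed value outside
$0\le k<T$. We obtain a random point of the compact metrizable space
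\[
\Omega=\bigl(K\times U\times E\times\{0,1\}^{U^*}\bigr)^{\Z}.
\]
Let $J$ be uniform on $\{0,\dots,T-1\}$ and independent of the word.
Along a subsequence, the laws of $(\omega_{J+k})_{k\in\Z}$ converge
weakly. The limit is invariant under the left shift $\tau$, because
shifting changes each law by $O(1/T)$ in total variation. We use the
same letters for the coordinates on $\Omega$.

Under the limit law, the following hold almost surely:
\begin{enumerate}
\item[(i)] equation~\eqref{eq:companion} holds for every $k\in\Z$;
\item[(ii)] for every $L$, we have $u_0\cdots u_{L-1}\in\Lambda_0$, and
$\Lambda_0\cap U^L=\Lambda(\rho)\cap U^L$ for some signal $\rho$.
\end{enumerate}
Indeed, for fixed $k$ or $L$, each condition defines a closed set whose
probability tends to $1$ as $T\to\infty$. For (ii), closedness holds
because only finitely many discrete coordinates are involved.

\smallskip\noindent\emph{Step 2: the limit is predictable.}
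Let $\cB$ be the $\sigma$-algebra generated by all $B_j$, $j\in\Z$. Let
$\cF_k$ be generated by $\cB$, the states $\xi_j$ with $j\le k$, and
the actions $u_j$ with $j<k$. Then $\cB$ is contained in the remote
past $\cG$.

Fix $L$. For each of the finitely many sets $\Lambda_0\cap U^L$ allowed
by (ii), choose a signal that realizes it. For each word in that set,
choose a triple $(x_0,R_0,\theta)$ that generates it under this signal.
These choices give a $\cB$-measurable signal and a random execution of
the closed loop whose first $L$ actions are $u_0,\dots,u_{L-1}$. By (i)
and Lemma~\ref{lem:companion}(a), there are random $P$ and $\delta$
such that, for $0\le k<L$,
\[
u_k=h\bigl((p_k,S_k(P))+\zeta_k(P)+A^k\delta,\ P\bar R_k,\ \theta,\
r_k\bigr).
\]
The right side has the form $F(\xi_k,\alpha^k,D)$, where
\[
\alpha^k=(A^k,\zeta_k,r_k),\qquad D=(P,\delta,\theta).
\]
The function $F$ is the composition of $h$ with a polynomial map; we
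extend $h$ by a constant to non-orthogonal matrices. Hence $F$ is
definable, and it does not depend on $k$ or $L$. The vector $\alpha^k$
is $\cB$-measurable, since $\zeta_k$ depends only on the signal and the
corrections. Proposition~\ref{prop:predict} now gives
$H(u_0\mid\cF_0)=0$.

By (i), the $\sigma$-algebras generated by
$\cB,\xi_{-k},u_{-k},\dots,u_{-1}$ increase to $\cF_0$ up to null sets.
The chain rule and stationarity therefore yield
\begin{equation}
\label{eq:sublinear}
H(u_0,\dots,u_{L-1}\mid\cB,\xi_0)
=\sum_{k=0}^{L-1}H(u_0\mid\cB,\xi_{-k},u_{-k},\dots,u_{-1})=o(L).
\end{equation}

\smallskip\noindent\emph{Step 3: return to finite horizons.}
Fix $\eta>0$. Choose $L$ so that the entropy in~\eqref{eq:sublinear} is
less than $\eta L$ and $\log\kappa_L\le(\chi(A)+\eta)L$. Translate the
nested dyadic grids so that $\xi_0$ almost surely avoids all grid
hyperplanes. This excludes only countably many translations in each
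coordinate. Write $[\xi]$ for the grid cube containing $\xi$.

By martingale convergence, there are a sufficiently fine grid and a
finite list $\beta$ of discrete coordinates of the sequence $(B_j)$
such that
\[
H(u_0,\dots,u_{L-1}\mid\beta,[\xi_0])<\eta L.
\]
All variables here take finitely many values and are continuous almost
everywhere on $\Omega$. The same inequality therefore holds for the law
of $(\omega_{J+k})_k$ when $T$ is large. Under that law, $\beta$ is a
function of $J$, so conditioning on $J$ in place of $\beta$ cannot
increase the entropy. Writing $H_T$ for entropy under the uniform law
on the chosen words, we get
\[
\frac1T\sum_{j=0}^{T-1}H_T(u_j,\dots,u_{j+L-1}\mid[\xi_j])<\eta L.
\]
Hence, for some $0\le j_0<L$, the terms with $j\equiv j_0\pmod L$ have
sum at most $\eta T$.

Reveal the first $j_0$ actions and the cube $[\xi_{j_0}]$. Then, for
$j=j_0,j_0+L,\dots$ with $j+L<T$, reveal $u_j,\dots,u_{j+L-1}$ followed
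by $[\xi_{j+L}]$. The corrections are fixed, so this cube has at most
$\kappa_L$ possible values by Lemma~\ref{lem:companion}(c). Finally,
reveal the at most $L$ remaining actions. The chain rule gives
\[
\log N_\ell(T)\le2L\log m+\log\#\{\text{cubes meeting }K\}
+\eta T+\frac TL\log\kappa_L.
\]
The first two terms do not depend on $T$. Thus the upper limit of
$T^{-1}\log N_\ell(T)$ is at most $\chi(A)+2\eta$, and $\eta$ was
arbitrary.
\end{proof}

The next corollary answers Problem~\ref{prob:one} for controllers that
satisfy a boundedness specification. Its lower bound is the volume
argument behind the data-rate theorem~\cite{tatikonda,nair,colonius}.

\begin{corollary}
\label{cor:exact}
In the setting of Theorem~\ref{thm:main}, fix $\theta$, a signal, and a
set $X_0$ of initial states whose projection to the coordinates $x^+$
has nonempty interior. Suppose that all executions from $X_0$ remain
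in one bounded set. Then the number $N_{X_0}(T)$ of paths from $X_0$
satisfies
\[
\lim_{T\to\infty}\frac1T\log N_{X_0}(T)=\chi(A).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives the upper bound, and the lower bound is
trivial if $n_+=0$. Otherwise, fix a path. Along it, $x_T^+$ is an
affine function of $x_0^+$ with linear part $A_+^T$. Since $x_T^+$ lies
in a fixed ball, the values of $x_0^+$ that produce this path lie in a
set of volume $O(e^{-\chi(A)T})$. These sets cover a ball, so their
number is at least a positive constant times $e^{\chi(A)T}$.
\end{proof}

\begin{remark}
For every $A$, some action set and controller meet these hypotheses.
Take $d_k=0$, and let the action subtract from $Ax_k$ a nearest integer
point. This keeps $[-\frac12,\frac12]^n$ invariant using finitely many
actions. Hence $\chi(A)$ is the best bound that depends only on $A$.
\end{remark}

\subsection{Plants with polynomially many paths}
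\label{sec:poly}

For chains of integrators, a direct count gives more. It adapts a
familiar argument for piecewise translations.

\begin{proposition}
\label{prop:poly}
In the setting of Theorem~\ref{thm:main}, suppose that every eigenvalue
of $A$ is zero or a root of unity, and that the matrices $Q_u$ generate
a finite group. Then $N(T)$ is bounded by a polynomial in $T$.
\end{proposition}

\begin{proof}
Let $t$ be a common multiple of the orders of the roots of unity. By
the Jordan form, there are fixed matrices $M_{s,a}$ such that
$A^j=\sum_{s=0}^{n-1}j^sM_{s,\,j\bmod t}$ for all $j\ge n$. For a word
$w=w_0\cdots w_{k-1}$, put $\gamma_i=Q_{w_0}\cdots Q_{w_{i-1}}$. After
$w$, the state is
\[
R_k=R_0\gamma_k,\qquad x_k=A^kx_0+\zeta_k+S_w(R_0),\qquad
S_w(P)=\sum_{i=0}^{k-1}A^{k-1-i}b_{w_i}(P\gamma_i),
\]
where $\zeta_k$ depends only on the signal.

The last $n$ terms of $S_w$ have boundedly many possible values. Group
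the other terms by $w_i$, by $\gamma_i$, and by the residue of
$j=k-1-i$ modulo $t$. The contribution of a group is determined by the
$n$ integers $\sum j^s$, $0\le s<n$, each between $0$ and $k^n$. Hence
the pair $(S_w,\gamma_k)$ takes polynomially many values.

For a fixed signal, there are thus polynomially many tuples
$(A^k,\zeta_k,r_k,S_w,\gamma_k)$ with $k<T$. The action following $w$
is a fixed definable function of its tuple and of $(x_0,R_0,\theta)$.
The list of these actions over all tuples determines the path, by
induction on $k$. By Fact~\ref{fact:vc}, there are polynomially many
such lists, uniformly in the signal.
\end{proof}

\section{Applications}
\label{sec:apps}

We first apply the bounds to specific plants. We then derive their
consequences for verification, synthesis and learning.

\subsection{Quadrotors, Dubins Vehicles and Piecewise Isometries}
\label{sec:vehicles}

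The quadrotor of~\cite{verisig} consists of three double integrators
whose accelerations are selected by a tanh network with eight actions.
With sampling period $\Delta$, its matrix has three diagonal blocks
$\left(\begin{smallmatrix}1&\Delta\\0&1\end{smallmatrix}\right)$, and
the planner's motion is a signal. Proposition~\ref{prop:poly} applies.
For any given plan, this benchmark therefore has polynomially many
feasible paths, even when all weights and initial states are counted
together. The degree supplied by the proof is large, so this is a
statement about long horizons.

A more detailed quadrotor model has position $p$, velocity $v$ and
attitude $R$, with
\[
\dot p=v,\qquad\dot v=Rf_u+g,\qquad\dot R=R\,\Omega_u.
\]
Here $g$ is gravity, and the action selects a thrust vector $f_u$ and a
skew-symmetric angular velocity $\Omega_u$. Integrating exactly over
one period gives~\eqref{eq:plant} with the same $A$, with
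$Q_u=e^{\Delta\Omega_u}$, and with $b_u$ affine in $R$.
Theorem~\ref{thm:main} gives $N(T)=e^{o(T)}$. The same holds for a
Dubins vehicle, for which $x_{k+1}=x_k+R_kv_{u_k}$ and each $Q_u$ is a
planar rotation. If the rotation angles are rational multiples of
$\pi$, the count is polynomial.

The theorem also extends Buzzi's zero-entropy theorem~\cite{buzzi01}
from polyhedral pieces to definable ones.

\begin{corollary}
\label{cor:isometry}
Let $(X_u)_{u\in U}$ be a partition of $\R^n$ into definable sets, and
let $f$ agree on $X_u$ with a Euclidean isometry $f_u$. Then $f$ has
$e^{o(T)}$ itineraries of length $T$.
\end{corollary}

\begin{proof}
Write $f_u^{-1}(y)=Q_uy+v_u$, and write the inverse of
$f_{u_{k-1}}\circ\dots\circ f_{u_0}$ as $y\mapsto R_ky+x_k$. Then
$R_{k+1}=R_kQ_{u_k}$ and $x_{k+1}=x_k+R_kv_{u_k}$, which is a plant
with $\chi(A)=0$. The orbit of a point $\theta$ is
$R_k^\top(\theta-x_k)$. Let $h$ return the index of the piece
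containing this point, and apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Exact Verification and Synthesis}

Fix a linear plant with rational $A$ and $b_u$, and a ReLU classifier
architecture with input $(x_k,r_k)$. An instance consists of a horizon
$T$, the first $T$ terms of a rational signal, and rational boxes $X_0$
and $X_{\mathrm{safe}}$. Call $\theta$ \emph{safe} if
$x_0,\dots,x_T\in X_{\mathrm{safe}}$ for every $x_0\in X_0$. Let
$s\ge T$ be the bit length of the input.

\begin{corollary}
\label{cor:algorithm}
For this fixed plant and architecture:
\begin{enumerate}
\item[(a)] whether a given rational $\theta$ is safe can be decided in
time $e^{\chi(A)T+o(T)}s^{O(1)}$;
\item[(b)] if $\chi(A)=0$, whether any real $\theta$ is safe can be
decided in time $e^{o(T)}s^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Along a fixed word $w$, each $x_k$ is an affine function of $x_0$ with
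coefficients of polynomial bit length. The statement that
$(x_0,\theta)$ generates $w$ is therefore a Boolean combination of
$O(T)$ polynomial inequalities of bounded degree. So is the statement
that the trajectory along $w$ is safe. Sentences of real arithmetic
with a fixed number of quantified variables and bounded degree are
decidable in polynomial time~\cite{renegar}.

For (a), list the feasible words by extending them one letter at a
time. This takes at most $mTN(T)$ tests. Then test each word for an
unsafe execution. For (b), list the words in the same way with $\theta$
free. Then decide whether some $\theta$ is such that, for every
$x_0\in X_0$ and every listed $w$, the trajectory along $w$ is safe
whenever $(x_0,\theta)$ generates $w$. This sentence has a fixed number
of quantified variables and length $N(T)s^{O(1)}$.
\end{proof}

For sigmoid and tanh networks, the bound on the number of tests is
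unchanged. Each test is then a sentence of the real exponential field,
and is decidable if Schanuel's conjecture holds~\cite{macintyre}. We
claim no bound on the running time of those tests.

\subsection{Generalization over Long Horizons}

A controller is often trained and evaluated on a finite sample of
initial states. The sample size needed for its empirical success rate
to be reliable is governed by a VC dimension. General estimates that
unroll the closed loop, as in~\cite{pegasus}, grow at least linearly
with $T$.

\begin{corollary}
\label{cor:vc}
In the setting of Theorem~\ref{thm:main}, fix a signal and any property
of $T$-step trajectories. Let $G_\theta$ be the set of initial states
whose trajectory under $\theta$ has the property. The family
$(G_\theta)_\theta$ has VC dimension $O(\log(2TN(T)))$. This is $o(T)$
if $\chi(A)=0$, and $O(\log T)$ under the hypotheses of
Proposition~\ref{prop:poly}.
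\end{corollary}

\begin{proof}
Suppose that $t$ initial states are shattered. From each of them,
apply every word of length less than $T$ in $\Lambda(\rho)$. This
produces at most $tTN(T)$ triples $(x_k,R_k,r_k)$, none of which
depends on $\theta$. The values of $h$ on these triples determine all
$t$ trajectories. Fact~\ref{fact:vc} gives $2^t\le C(tTN(T))^v$, and
the bound follows.
\end{proof}

\section{Comparison with other path bounds}
\label{sec:comparison}

The closest results concern piecewise affine maps on polyhedra.
Buzzi~\cite{buzzi97} and Kruglikov and Rypdal~\cite{kr-mult} bound
their entropy by an expansion term plus a multiplicity term, which
measures how many pieces of an iterate meet at one point. If all
branches share an invertible matrix $A$, the boundary hyperplanes
pulled back over $T$ steps have only $O(T)$ directions, and the
multiplicity term vanishes. For such a linear plant with one
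time-invariant polyhedral controller on a bounded domain, the exponent
$\chi(A)$ therefore follows from their methods. Fagnani and
Zampieri~\cite{fagnani} count paths of scalar quantized feedback
systems. With curved boundaries, the pulled-back tangent planes depend
on the path, so the count of directions is lost.
Proposition~\ref{prop:predict} takes its place.

Other work controls the symbolic dynamics of contracting systems for
almost every value of a parameter~\cite{chazelle,gaivao}. It allows the
branches to have different linear parts. Theorem~\ref{thm:main}
requires the structure in Definition~\ref{def:plant}, but it needs no
contraction and holds for all controller parameters at once.

Several ingredients of the proof have precedents. The idea behind
Lemma~\ref{lem:companion}(a), that the error between two trajectories
can evolve independently of the input, underlies invariant
filtering~\cite{barrau}. Step~1 follows Misiurewicz's proof of the
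variational principle~\cite{misiurewicz}, and Step~3 follows the proof
of Ruelle's inequality~\cite{ruelle}. When the $\alpha^k$ are constant,
Proposition~\ref{prop:predict} is close to the uniform ergodic theorem
of Adams and Nobel~\cite{adams}. Van Handel~\cite{vanhandel} uses
conditional mixing in a related study of sequential decisions. The
additional point here is that the cells are themselves definable. The
whole sequence of cells visited by a moving hidden parameter then
carries only $O(\log L)$ information.

Two examples show the role of the hypotheses. The first is in the
spirit of~\cite{kr-example}.

\begin{example}[One quadratic term]
Let $x_{k+1}=x_k/2$ and $y_{k+1}=y_k/2-u_kx_k^2/4$, where $u_k=1$ if
$y_k\ge0$ and $u_k=-1$ otherwise. The ratio $c_k=y_k/x_k^2$ satisfies
$c_{k+1}=2c_k-u_k$. This maps each of $[-1,0)$ and $[0,1)$ onto
$[-1,1)$, so all $2^T$ paths occur from $\{1\}\times[-1,1)$. Yet these
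trajectories converge to the origin, where both actions have the same
stable linearization.
\end{example}

\begin{example}[A smooth score]
Let $x_{k+1}=x_k/2$ under both actions, and let the action be
determined by the sign of the $C^\infty$ function
$e^{-1/x^2}\sin(\pi/x)$. The actions read successive binary digits of
$1/x_0$. All $2^T$ paths occur, although $\chi(A)=0$.
\end{example}

Finally, our bounds count feasible paths under a deterministic rule for
ties. A tool that overapproximates reachable sets, or that takes both
branches at every tie, may explore more.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For linear plants with definable finite-action controllers, the number
of paths grows at rate at most $\chi(A)$. The rate is exactly $\chi(A)$
when an open set of initial states is confined to a bounded region. The
same bound holds for the attitude models of
Definition~\ref{def:plant}. In these systems, exponential growth of the
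feasible paths requires an unstable eigenvalue, whatever network is
used.

Two questions remain. The first is to make the $o(T)$ term explicit in
the size of the network, which our compactness argument does not do.
The second is to design a reachability tool for sigmoid networks whose
spurious paths obey the same bound without relying on exact tests in
the real exponential field.

\begin{thebibliography}{99}
\small

\bibitem{adams} T.~M. Adams and A.~B. Nobel. Uniform convergence of
Vapnik--Chervonenkis classes under ergodic sampling. \emph{Annals of
Probability} 38, 2010.

\bibitem{bak} S.~Bak and H.-D. Tran. Neural network compression of
ACAS Xu early prototype is unsafe: closed-loop verification through
quantized state backreachability. In \emph{NASA Formal Methods}, 2022.

\bibitem{barrau} A.~Barrau and S.~Bonnabel. The invariant extended
Kalman filter as a stable observer. \emph{IEEE Transactions on
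Automatic Control} 62, 2017.

\bibitem{behw} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K.
Warmuth. Learnability and the Vapnik--Chervonenkis dimension.
\emph{Journal of the ACM} 36, 1989.

\bibitem{buzzi97} J.~Buzzi. Intrinsic ergodicity of affine maps in
$[0,1]^d$. \emph{Monatshefte f\"ur Mathematik} 124, 1997.

\bibitem{buzzi01} J.~Buzzi. Piecewise isometries have zero topological
entropy. \emph{Ergodic Theory and Dynamical Systems} 21, 2001.

\bibitem{chazelle} B.~Chazelle. Toward a theory of Markov influence
systems and their renormalization. arXiv:1802.01208, 2018.

\bibitem{cgs} A.~Chernikov, D.~Galvin, and S.~Starchenko. Cutting lemma
and Zarankiewicz's problem in distal structures. \emph{Selecta
Mathematica} 26, 2020.

\bibitem{chernikov-simon} A.~Chernikov and P.~Simon. Externally
definable sets and dependent pairs II. \emph{Transactions of the AMS}
367, 2015.

\bibitem{colonius} F.~Colonius and C.~Kawan. Invariance entropy for
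control systems. \emph{SIAM Journal on Control and Optimization} 48,
2009.

\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal
Structures}. Cambridge University Press, 1998.

\bibitem{fagnani} F.~Fagnani and S.~Zampieri. A symbolic approach to
performance analysis of quantized feedback systems: the scalar case.
\emph{SIAM Journal on Control and Optimization} 44, 2005.

\bibitem{gaivao} J.~P. Gaiv\~ao and B.~Pires. Multi-dimensional
piecewise contractions are asymptotically periodic. arXiv:2405.08444,
2024.

\bibitem{vanhandel} R.~van Handel. Ergodicity, decisions, and partial
information. In \emph{S\'eminaire de Probabilit\'es XLVI}, 2014.

\bibitem{isac} O.~Isac, Y.~Zohar, C.~Barrett, and G.~Katz. DNN
verification, reachability, and the exponential function problem. In
\emph{CONCUR}, 2023. arXiv:2305.06064.

\bibitem{verisig} R.~Ivanov, J.~Weimer, R.~Alur, G.~J. Pappas, and
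I.~Lee. Verisig: verifying safety properties of hybrid systems with
neural network controllers. In \emph{HSCC}, 2019. arXiv:1811.01828.

\bibitem{julian} K.~D. Julian, J.~Lopez, J.~S. Brush, M.~P. Owen, and
M.~J. Kochenderfer. Policy compression for aircraft collision avoidance
systems. In \emph{DASC}, 2016.

\bibitem{katz} G.~Katz, C.~Barrett, D.~L. Dill, K.~Julian, and M.~J.
Kochenderfer. Reluplex: an efficient SMT solver for verifying deep
neural networks. In \emph{CAV}, 2017.

\bibitem{kechris} A.~S. Kechris. \emph{Classical Descriptive Set
Theory}. Springer, 1995.

\bibitem{kr-example} B.~Kruglikov and M.~Rypdal. A piece-wise affine
contracting map with positive entropy. \emph{Discrete and Continuous
Dynamical Systems} 16, 2006.

\bibitem{kr-mult} B.~Kruglikov and M.~Rypdal. Entropy via multiplicity.
\emph{Discrete and Continuous Dynamical Systems} 16, 2006.

\bibitem{laskowski} M.~C. Laskowski. Vapnik--Chervonenkis classes of
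definable sets. \emph{Journal of the London Mathematical Society} 45,
1992.

\bibitem{macintyre} A.~Macintyre and A.~J. Wilkie. On the decidability
of the real exponential field. In \emph{Kreiseliana}. A~K Peters, 1996.

\bibitem{misiurewicz} M.~Misiurewicz. A short proof of the variational
principle for a $\Z_+^N$ action on a compact space.
\emph{Ast\'erisque} 40, 1976.

\bibitem{nair} G.~N. Nair, R.~J. Evans, I.~M.~Y. Mareels, and W.~Moran.
Topological feedback entropy and nonlinear stabilization. \emph{IEEE
Transactions on Automatic Control} 49, 2004.

\bibitem{pegasus} A.~Y. Ng and M.~I. Jordan. PEGASUS: a policy search
method for large MDPs and POMDPs. In \emph{UAI}, 2000.

\bibitem{renegar} J.~Renegar. On the computational complexity and
geometry of the first-order theory of the reals, I--III. \emph{Journal
of Symbolic Computation} 13, 1992.

\bibitem{ruelle} D.~Ruelle. An inequality for the entropy of
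differentiable maps. \emph{Boletim da Sociedade Brasileira de
Matem\'atica} 9, 1978.

\bibitem{simon} P.~Simon. Distal and non-distal NIP theories.
\emph{Annals of Pure and Applied Logic} 164, 2013.

\bibitem{tatikonda} S.~Tatikonda and S.~Mitter. Control under
communication constraints. \emph{IEEE Transactions on Automatic
Control} 49, 2004.

\bibitem{wilkie} A.~J. Wilkie. Model completeness results for
expansions of the ordered field of real numbers by restricted Pfaffian
functions and the exponential function. \emph{Journal of the AMS} 9,
1996.

\end{thebibliography}
\end{document}
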